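# Sparse Optimization with Generalized Orthogonality Constraints: Tight Approximation Exponents under NP ⊄ BPP

Claude

*Autonomous unpublished manuscript*

**Abstract** Sparse discriminant analysis and sparse canonical correlation analysis ask for a sparse $n\times q$ matrix $X$ with $X^TMX=I_q$, where $M$ is positive semi-definite. We determine how well $\sum_{i,j}|X_{ij}|^p$ can be minimized under this constraint in polynomial time, for every $p\in[0,1]$. One deterministic algorithm attains the ratio $9q^{1-p/2}$ for all these $p$ at once, with exponentially small constraint violation. Unless NP $\subseteq$ BPP, the ratio $q^{1-p/2-\varepsilon}$ is unattainable for every $\varepsilon>0$. The lower bound allows a small constant violation of the constraint. It holds both for $M$ of rank $q$ and for $M$ close to the identity. In the exact solution models of sparse ULDA and sparse CCA, fixing the orthogonal variable gives a linear program with ratio $\sqrt q$, and under the same assumption this exponent is optimal in the worst case.

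**Keywords** Generalized orthogonality constraints · Sparsity · Hardness of approximation · Concentration of measure

## 1 Introduction

The subject of this paper is the problem

$$\mathrm{OPT}_p:=\inf_{X\in\mathbb R^{n\times q}}\ \phi_p(X):=\sum_{i,j}|X_{ij}|^p\quad\text{s.t.}\quad X^TMX=I_q, \tag{1}$$

where $M$ is symmetric positive semi-definite of rank at least $q$, $0\le p\le1$, and $\phi_0$ counts the nonzero entries. When $M$ is a covariance matrix, (1) seeks $q$ sparse, uncorrelated features of unit variance.

If $M=D^TD$ with $D\in\mathbb R^{q\times n}$, the constraint says that $DX$ is orthogonal. For $p=1$ this is an instance of the *exact solution model*

$$\min_{G,\,W}\ \|G\|_1\quad\text{s.t.}\quad\mathscr AW+\mathscr BG=0,\quad W\in\mathbb R^{q\times q},\ W^TW=I. \tag{2}$$

Model (2) selects a sparse matrix among the solutions of uncorrelated linear discriminant analysis (ULDA) or of canonical correlation analysis (CCA). The methods of [6,21] freeze $W$, which leaves a linear program. Zhang *et al.* [22] and Zhu *et al.* [23] optimize $W$ as well. The augmented Lagrangian method of [23] covers both (2) and the case $p=1$ of (1), including singular $M$, and the limit points of its bounded sequences are KKT points. Other local methods for orthogonality constraints appear in [4,5,11,12,24].

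These guarantees do not bound the sparsity of the output. In [23, Table 5], for example, the augmented Lagrangian method is much faster than the method with frozen $W$, but it is sparser on none of the ten data sets. This raises the question of how much of the sparsity available in (1) and (2) an efficient method can be guaranteed to find.

Known complexity results do not answer it. Lai *et al.* [13] proved NP-hardness of quadratic optimization and of linearly constrained linear optimization on the Stiefel manifold. Their linear constraints act on individual entries and reduce the manifold to a finite set. Shu [18] proved NP-hardness of the unbalanced Procrustes problem. Without orthogonality between columns, inapproximability within subpolynomial factors is known for matrix sparsification [10], dictionary learning [20], the sparsest vector in a subspace [2], and sparse PCA [3]. We know of no earlier polynomial-factor lower bound for (1) or (2).

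We show that, unless NP $\subseteq$ BPP, no polynomial-time algorithm distinguishes the following two cases. Here $\delta>0$ is a small constant and $\varepsilon>0$ is arbitrary.

- Some feasible $X$ has **one nonzero entry per column**, equal to 1.
- Every $X$ with $\|X^TMX-I\|_F\le\delta\sqrt q$ has **at least $q^{2-\varepsilon}$ entries** of modulus at least $\delta/\sqrt q$.

Whitening any $q$ linearly independent variables uses at most $q^2$ entries, so this gap is nearly the largest possible. It excludes the ratio $q^{1-p/2-\varepsilon}$ for (1), and we give an algorithm with ratio $9q^{1-p/2}$. For (2), it shows that freezing $W$ already attains the optimal worst-case exponent.

The reduction replaces each set of a matching instance by a randomly rotated block of variables. Its analysis uses a union bound over a net of matrices, an idea that goes back to Gluskin [9]. The algorithm rests on a constructive form of the projection theorem of Garling and Gordon [8].

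### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|X\|_1=\phi_1(X)$, and $\langle X,Y\rangle=\mathrm{tr}(X^TY)$. A *projector* is an orthogonal projection matrix. As in the experiments of [23], constraint violation is measured by

$$\mathrm{dev}(X):=\|X^TMX-I_q\|_F/\sqrt q .$$

### 1.2 Organization

Section 2 fixes the computational model and collects the tools we need. Section 3 contains the lower bounds and Section 4 the algorithm. Section 5 treats compressed modes, sparse ULDA and sparse CCA, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Assumptions and Preliminaries

### 2.1 Basic Assumptions

Inputs are rational, and running time is counted in bit operations. An algorithm for (1) has *ratio* $R(q)$ and *tolerance* $\delta$ if it returns $X$ with

$$\phi_p(X)\le R(q)\,\mathrm{OPT}_p\quad\text{and}\quad\mathrm{dev}(X)\le\delta .$$

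A randomized algorithm must do so with probability at least $2/3$. Our lower bounds use the following standard hypothesis.

**Assumption 1** NP $\not\subseteq$ BPP, *that is, SAT has no randomized polynomial-time algorithm.*

### 2.2 Preliminaries on Matching

A *matching instance* is a family $S_1,\dots,S_s$ of three-element subsets of a set of $3\alpha$ points. Each point lies in at least one and at most $B$ of the sets, so $\alpha\le s\le B\alpha$.

**Lemma 1** (Petrank [17]) *There are constants $B\ge2$ and $\gamma\in(0,1)$ for which it is NP-hard to distinguish*

- *YES instances, in which some $\alpha$ of the sets are pairwise disjoint, from*
- *NO instances, in which every pairwise disjoint subfamily has at most $(1-\gamma)\alpha$ members.*

We fix these $B$ and $\gamma$ throughout.

### 2.3 Preliminaries on Random Orthogonal Matrices

The distance between tuples $U=(U_1,\dots,U_s)$ and $V=(V_1,\dots,V_s)$ of $m\times m$ matrices is $(\sum_v\|U_v-V_v\|_F^2)^{1/2}$. A *Haar tuple* has independent components, each uniform on $SO(m)$, where $m\ge3$. Each component satisfies

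$$\mathbb E\,V_v=0,\qquad\mathbb E\,(V_v)_{ai}(V_v)_{bk}=\delta_{ab}\delta_{ik}/m. \tag{3}$$

**Lemma 2** ([15, Theorem 5.17]) *If $V$ is a Haar tuple and $f$ is $\ell$-Lipschitz, then for all $t>0$,*

$$\mathbb P\big(|f(V)-\mathbb Ef(V)|\ge t\big)\le2\exp\big(-(m-2)t^2/(24\ell^2)\big).$$

Integrating this bound gives $\mathrm{Var}\,f=O(\ell^2/m)$. For $f\ge0$ it follows that

$$\mathbb Ef\ge(\mathbb Ef^2)^{1/2}-O(\ell/\sqrt m). \tag{4}$$

The reduction needs matrices that are rational and exactly orthogonal.

**Lemma 3** *In time polynomial in $s$ and $m$, one can sample a tuple $U$ of rational orthogonal matrices that lies, with probability at least $0.95$, within distance $1/10$ of a suitably coupled Haar tuple.*

*Proof* We use the Householder representation of Haar measure [19]. For $2\le j\le m$, let $z_j$ be independent and uniform on the unit sphere of $\mathrm{span}(e_1,\dots,e_j)$. Put $w_j=e_j-z_j$ and $H_j=I-2w_jw_j^T/\|w_j\|^2$. Then $H_m\cdots H_2\,\mathrm{diag}((-1)^{m-1},1,\dots,1)$ is uniform on $SO(m)$.

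Let $t=1/(100sm)$. Since $\mathbb P(\|w_j\|<t)\le t$, all the vectors $w_j$ of $s$ independent copies have norm at least $t$ with probability at least $0.99$. By normalizing finite-precision Gaussian vectors, we obtain nonzero rational vectors within $t^3$ of all of them, in polynomial time and with failure probability at most $0.01$. The resulting reflections are rational and orthogonal. Each is within $3t^2$ of the corresponding $H_j$ in Frobenius norm, so the two tuples are within $3smt^2<1/10$. ∎

## 3 Reduction Scheme and Hardness Analysis

### 3.1 Reduction Scheme

Let $m$ be a multiple of 3, and put $q=\alpha m$ and $n=sm$. Split the coordinates of $\mathbb R^q$ into $3\alpha$ groups of size $m/3$, one group for each point. The columns of $E_v\in\mathbb R^{q\times m}$ are the coordinate vectors of the three groups belonging to $S_v$. Then

$$E_v^TE_v=I,\qquad\|E_u^TE_v\|_F^2=|S_u\cap S_v|\,\frac m3,\qquad I\preceq\sum_vE_vE_v^T\preceq BI. \tag{5}$$

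---

**Algorithm 1** (Randomized reduction)

**Input:** A matching instance, a multiple $m$ of 3, and a rational $\tau\in(0,1]$.
**Output:** The matrix $M$ of an instance of (1).

1. Sample $U=(U_1,\dots,U_s)$ by Lemma 3.
2. Form $D=D(U):=[E_1U_1,\dots,E_sU_s]\in\mathbb R^{q\times n}$.
3. Return $M=M(U):=(1-\tau)I+\tau D^TD$.

---

*Remark 1* The rotations $U_v$ make the variables of two intersecting sets densely and randomly correlated. In a NO instance, every nearly feasible $X$ must use many such pairs of blocks. A fixed $X$ cancels their correlations only with probability $e^{-\Omega(mq)}$, and there are too few sparse matrices to compensate. The next subsection makes this precise.

### 3.2 Hardness Analysis

We begin with a matrix $G$ that does not depend on the rotations.

**Lemma 4** *Consider a NO instance and a Haar tuple $V$, and let $\delta_1=\tau\gamma^{3/2}/(20B)$. For every $G\in\mathbb R^{n\times q}$ and every $q\times q$ projector $\Pi$ of rank at least $(1-\gamma/4)q$,*

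$$\mathbb E\,\|G^TM(V)G-\Pi\|_F^2\ge\delta_1^2\,q .$$

*Proof* See Appendix A.

The main theorem covers all matrices $X$, including those chosen after the rotations are known.

**Theorem 1** *For each rational $\tau\in(0,1]$ there are rational constants $\delta\in(0,1)$ and $c,C>0$ such that, whenever $m\ge C\log q$, the output of Algorithm 1 has the following properties.*

*a) $q\le n\le Bq$, $M\succeq0$ has unit diagonal, and $\|M-I\|\le B\tau$. If $\tau=1$, then $M$ has rank $q$ and its nonzero eigenvalues lie in $[1,B]$.*

*b) For a YES instance, some $X$ with $X^TMX=I_q$ consists of $q$ coordinate vectors.*

*c) For a NO instance, with probability at least $0.9$, every $X$ with $\mathrm{dev}(X)\le\delta$ has at least*

$$\frac{c\,q^2}{\alpha\log q}$$

*entries of modulus at least $\delta/\sqrt q$.*

*Proof* See Appendix B.

The block size $m$ is free, so $\alpha$ can be made negligible compared with $q$.

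**Theorem 2** *Fix a rational $\tau\in(0,1]$, the corresponding $\delta$ of Theorem 1, and $p\in[0,1]$. The following statements hold even for algorithms restricted to matrices satisfying Theorem 1 a).*

*a) Under Assumption 1, for every $\varepsilon>0$, no polynomial-time algorithm for (1) has ratio $q^{1-p/2-\varepsilon}$ and tolerance $\delta$.*

*b) Suppose that, for some $\eta_0>0$, SAT on formulas of length $N$ has no randomized algorithm with running time $2^{O(N^{\eta_0})}$. Then there is a constant $C_0$ such that no polynomial-time algorithm for (1) has ratio $O(q^{1-p/2}/(\log q)^{C_0})$ and tolerance $\delta$.*

*Proof* Let $\nu(X)$ count the entries of modulus at least $\delta/\sqrt q$. Suppose that an algorithm has ratio $R(q)$ and tolerance $\delta$. Run it on the output of Algorithm 1, and accept if its answer satisfies

$$\mathrm{dev}(X)\le\delta\quad\text{and}\quad\nu(X)<cq^2/(\alpha\log q).$$

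A NO instance is accepted with probability at most $0.1$. For a YES instance, $\mathrm{OPT}_p\le q$. With probability at least $2/3$, the answer therefore meets the tolerance and satisfies

$$\nu(X)\le(\sqrt q/\delta)^p\,\phi_p(X)\le\delta^{-1}q^{1+p/2}R(q). \tag{6}$$

We may assume that $\alpha$ is large, since bounded instances can be solved directly.

a) Take $m=3\alpha^A$ with an integer $A\ge2/\varepsilon$. The reduction runs in polynomial time, and $\alpha\le q^{\varepsilon/2}$. The bound (6) equals $\delta^{-1}q^{2-\varepsilon}$, which is below the acceptance threshold. Lemma 1 then gives NP $\subseteq$ BPP.

b) The reduction of Lemma 1 has polynomial size. Hence, for some $\eta>0$, the two kinds of matching instances cannot be distinguished in randomized time $2^{O(\alpha^\eta)}$. Take $m=3\lceil2^{\alpha^\eta}\rceil$. The test above runs in time $2^{O(\alpha^\eta)}$, and $\alpha\le(\log_2q)^{1/\eta}$. With $C_0=2+1/\eta$, the bound (6) is again below the threshold, a contradiction. ∎

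*Remark 2* Let $\rho$ be concave and nondecreasing on $[0,\infty)$ with $\rho(0)=0<\rho(1)$. Then $\rho(\delta/\sqrt q)\ge\rho(1)\delta/\sqrt q$. The same proof shows that, under Assumption 1, $\sum_{i,j}\rho(|X_{ij}|)$ cannot be minimized with ratio $q^{1/2-\varepsilon}$ and tolerance $\delta$. This includes the SCAD, MCP, capped-$\ell_1$ and logarithmic penalties.

## 4 The Sparse Projection Method

Our algorithm builds $X$ one column at a time. It keeps each new column $M$-orthogonal to the earlier ones by means of an oblique projection whose columns are sparse and have small $\ell_1$-norm.

Projections of norm $O(\sqrt r)$ onto subspaces of codimension $r$ exist in every normed space [8]. We compute one with Fedorov's exchange method for optimal design [7,14].

**Lemma 5** *Given a rational matrix $F$ with $n$ columns and rank $r$, one can compute in polynomial time a matrix $P\in\mathbb Q^{n\times n}$ such that*

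*(i) $FP=0$ and $\mathrm{rank}(I-P)\le r$;*

*(ii) each column of $P$ has at most $2r+1$ nonzero entries and $\ell_1$-norm at most $1+2\sqrt r$.*

*Proof* If $r=0$, take $P=I$. Otherwise delete dependent rows and clear denominators, so that the columns $f_i$ of $F$ lie in $\mathbb Z^r$. We maintain a multiset $T$ of $2r$ indices with $Q=\sum_{i\in T}f_if_i^T\succ0$. Initially, $T$ indexes $r$ independent columns, each taken twice.

Suppose that $f_i^TQ^{-1}f_i>2$ for some $i$. Adding $i$ to $T$ multiplies $\det Q$ by more than 3. For the enlarged multiset, the $2r+1$ numbers $f_j^TQ^{-1}f_j$ sum to $r$, so one of them is below $1/2$. Removing its index multiplies $\det Q$ by more than $1/2$. Each exchange thus multiplies $\det Q$ by more than $3/2$. Since $\det Q$ is a positive integer of polynomial length, polynomially many exchanges lead to

$$f_i^TQ^{-1}f_i\le2\quad\text{for all }i .$$

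Let $E_T\in\mathbb R^{n\times2r}$ have columns $e_i$, $i\in T$. Set $F_T=FE_T$ and $P=I-E_TF_T^TQ^{-1}F$. Property (i) follows from $F_TF_T^T=Q$. The vector $F_T^TQ^{-1}f_i\in\mathbb R^{2r}$ has squared Euclidean norm at most 2, so its $\ell_1$-norm is at most $2\sqrt r$. This gives (ii). ∎

---

**Algorithm 2** (Sparse projection method for (1))

**Input:** $M\succeq0$ and $q\le\mathrm{rank}\,M$.
**Output:** $X=[x_1,\dots,x_q]$.

For $k=1,\dots,q$:

1. Compute $P$ by Lemma 5 for $F=[x_1,\dots,x_{k-1}]^TM$. For $k=1$, take $P=I$.
2. Choose $i$ maximizing $\|M^{1/2}Pe_i\|$, and call the maximum $\beta_k$.
3. Set $x_k=Pe_i/\beta_k$.

---

**Theorem 3** *In exact arithmetic, Algorithm 2 returns $X$ with $X^TMX=I_q$ and*

$$\phi_p(X)\le9\,q^{1-p/2}\,\mathrm{OPT}_p\qquad\text{for all }p\in[0,1]. \tag{7}$$

*For rational $M$ and any integer $b\ge1$, rounding in Step 3 gives a deterministic algorithm whose output satisfies (7) and $\mathrm{dev}(X)\le2^{-b}$. Its running time is polynomial in $b$ and the input length.*

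*Proof* See Appendix C.

Under Assumption 1, Theorems 2 and 3 show that the optimal approximation exponent of (1) is exactly $1-p/2$.

## 5 Applications

We now turn to the three models on which the method of [23] was tested.

### 5.1 The Compressed Modes Problem

The compressed modes model [16] has ordinary orthogonality constraints:

$$\min_{\Psi\in\mathbb R^{N\times q}}\ \|\Psi\|_1+\mathrm{tr}(\Psi^TH\Psi)\quad\text{s.t.}\quad\Psi^T\Psi=I_q. \tag{8}$$

We absorb the regularization weight into $H$ and take $H\succeq0$, so that the optimal value is positive. The next result concerns general matrices $H$, not Schrödinger operators.

**Corollary 1** *Under Assumption 1, for every $\varepsilon>0$, the optimal value of (8) with rational $H\succeq0$ cannot be approximated within a factor $N^{1/4-\varepsilon}$ in polynomial time.*

*Proof* Run Algorithm 1 with $\tau=9/25$ and $m=3\alpha^A$. Take the integer $A$ so large that the count in Theorem 1 c) exceeds $q^{2-\varepsilon}$ for large $\alpha$. Let $\ell=\lceil\sqrt q\rceil$, let $\mathbf 1\in\mathbb R^{\ell^2}$ be the all-ones vector, and put

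$$\Phi=\begin{pmatrix}\frac4{5\ell}\,I_n\otimes\mathbf 1\\[2pt] \frac35D\end{pmatrix},\qquad N=n\ell^2+q,\qquad H=N^5\,(I-\Phi M^{-1}\Phi^T).$$

Then $\Phi^T\Phi=M$, $H\succeq0$, and $q^2\le N=O(q^2)$. Every column of $\Phi$ has $\ell_1$-norm at most $7\ell/5$, and $\|\Phi G\|_1\ge\frac45\ell\|G\|_1$ for all $G$.

For a YES instance, some $q$ columns of $\Phi$ are orthonormal. They give the value at most $7\ell q/5$.

Consider a NO instance for which Theorem 1 c) holds. Write a feasible $\Psi$ as $\Phi G+Z$ with $\Phi^TZ=0$. If its value is at most $N^2$, then $\|Z\|_F^2\le N^{-3}$ and so $\|Z\|_1\le1$. Since $G^TMG=I-Z^TZ$, we also have $\mathrm{dev}(G)\le\delta$. Therefore

$$\|\Psi\|_1\ge\tfrac45\,\ell\,\delta\,q^{3/2-\varepsilon}-1 .$$

Values above $N^2$ exceed this bound too. The gap between the two cases is at least $\delta q^{1/2-\varepsilon}/2$, which exceeds $N^{1/4-\varepsilon}$ for large $q$. ∎

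### 5.2 Sparse Uncorrelated Linear Discriminant Analysis

Let $S_t$ and $S_b$ be the total and between-class scatter matrices of a data set, and let $q=\mathrm{rank}\,S_b$. Sparse ULDA minimizes $\|G\|_1$ over the $q$-column maximizers of $\mathrm{tr}(G^TS_bG)$ subject to $G^TS_tG=I$. This problem has the form (2); see [23, Section 5.2].

**Corollary 2** *a) In every feasible instance of (2), the linear program obtained by fixing $W=I$ has value at most $\sqrt q$ times the optimum.*

*b) Under Assumption 1, for every $\varepsilon>0$, no polynomial-time algorithm for sparse ULDA has ratio $q^{1/2-\varepsilon}$. This remains true if its output need only satisfy $\|G^TS_tG-I\|_F\le\delta\sqrt q$, for a suitable absolute constant $\delta>0$.*

*Proof* a) If $(G,W)$ is feasible, so is $(GW^T,I)$. Each row $g$ of $G$ satisfies $\|gW^T\|_1\le\sqrt q\,\|g\|\le\sqrt q\,\|g\|_1$.

b) Run Algorithm 1 with $\tau=1$. Take as samples the $q$ rows of $D$ and their negatives, with each sample forming its own class. The data are centered, and $S_t=S_b=M/q$ has rank $q$. Every $q$-column matrix with $G^TS_tG=I$ is then a maximizer. The substitution $G=\sqrt q\,X$ turns sparse ULDA into (1) with $p=1$, and the proof of Theorem 2 applies. ∎

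*Remark 3* The group-sparse variant in [23] replaces $\|G\|_1$ by the sum of the Euclidean norms of the rows. This objective is invariant under $G\mapsto GW^T$. Fixing $W=I$ therefore loses nothing, and that variant is a convex problem.

### 5.3 Sparse Canonical Correlation Analysis

Let $X$ and $Y$ now denote centered data matrices. CCA with $q$ components maximizes $\mathrm{tr}(W_x^TX^TYW_y)$ subject to $W_x^TX^TXW_x=W_y^TY^TYW_y=I_q$. Two sparse versions are considered in [23, Section 5.3].

The *exact solution model* takes $q=\mathrm{rank}(X^TY)$ and minimizes $\|W_x\|_1+\lambda\|W_y\|_1$ over the maximizers. It has the form (2), with $G$ obtained by stacking $W_x$ and $\lambda W_y$. The *penalty model* minimizes

$$q-\mathrm{tr}(W_x^TX^TYW_y)+\lambda_1\|W_x\|_1+\lambda_2\|W_y\|_1 \tag{9}$$

under the CCA constraints. We have added the constant $q$ to make the smooth part nonnegative.

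**Corollary 3** *Fix $\lambda,\lambda_1,\lambda_2>0$ and $\varepsilon>0$. Under Assumption 1, neither model has a polynomial-time algorithm with ratio $q^{1/2-\varepsilon}$. For the exact solution model, the linear programs of [6] have ratio $\sqrt q$.*

*Proof* Take $\tau=1$ and $X=Y=\begin{pmatrix}D\\-D\end{pmatrix}$. The constraints say that $\sqrt2\,W_x$ and $\sqrt2\,W_y$ are feasible for (1). The smooth part of (9) equals $\|D(W_x-W_y)\|_F^2$ and vanishes when $W_x=W_y$. The optimal values are thus $(1+\lambda)\mathrm{OPT}_1/\sqrt2$ and $(\lambda_1+\lambda_2)\mathrm{OPT}_1/\sqrt2$.

Given a pair with ratio $R$, whichever of $\sqrt2\,W_x$ and $\sqrt2\,W_y$ has the smaller $\ell_1$-norm has ratio $R$ for (1). The proof of Theorem 2 now gives the lower bound. The upper bound is Corollary 2 a). ∎

## 6 Conclusions

Unless NP $\subseteq$ BPP, the best polynomial-time approximation exponent for $\sum_{i,j}|X_{ij}|^p$ under generalized orthogonality constraints is $1-p/2$, for every $p\in[0,1]$. In the exact solution models of sparse ULDA and sparse CCA, optimizing the rotation can gain at most a factor $\sqrt q$, and under the same assumption no efficient method improves this guarantee by a factor $q^\varepsilon$.

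These are worst-case statements, and they leave room for gains on structured data. They also leave three questions open: whether the reduction can be derandomized, what the exponent is in the square case $q=n$, and whether the exponent $1/4$ in Corollary 1 is sharp.

## Appendix A Proof of Lemma 4

Split $G$ into row blocks $G_v\in\mathbb R^{m\times q}$. For $u<v$, put

$$R_{uv}=V_u^TE_u^TE_vV_v,\qquad Y_{uv}=G_u^TR_{uv}G_v .$$

The diagonal blocks of $M(V)$ are identities, so

$$G^TM(V)G-\Pi=(G^TG-\Pi)+\tau\sum_{u<v}(Y_{uv}+Y_{uv}^T).$$

By (3), each random term has mean zero. Terms belonging to different pairs are uncorrelated, because some $V_v$ occurs in only one of them, and it occurs linearly.

Also by (3), the entries of $R_{uv}$ are uncorrelated, with common variance $\sigma_{uv}^2=\|E_u^TE_v\|_F^2/m^2$. Hence

$$\mathbb E\|Y_{uv}+Y_{uv}^T\|_F^2=2\,\mathbb E\|Y_{uv}\|_F^2+2\,\mathbb E\,\mathrm{tr}(Y_{uv}^2)=2\sigma_{uv}^2\big(\|G_u\|_F^2\|G_v\|_F^2+\|G_vG_u^T\|_F^2\big).$$

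Let $\mathcal E$ be the set of pairs $u<v$ with $S_u\cap S_v\ne\emptyset$. For these pairs, (5) gives $\sigma_{uv}^2\ge1/(3m)$. Write the expectation in the lemma as $d^2q$ with $d\ge0$, and put $a_v=\|G_v\|_F^2/m$. Then

$$d^2q\ \ge\ \|G^TG-\Pi\|_F^2+\frac{2\tau^2m}3\sum_{(u,v)\in\mathcal E}a_ua_v. \tag{10}$$

Suppose that $d<\delta_1$. Call $v$ *heavy* if $a_v>\gamma/(8B)$. By (10) and $q=\alpha m$, the number of pairs in $\mathcal E$ with both members heavy is at most

$$\frac{3d^2\alpha}{2\tau^2}\cdot\frac{64B^2}{\gamma^2}\le\frac{\gamma\alpha}4 .$$

Deleting one member of each such pair from the heavy indices leaves a pairwise disjoint subfamily. Since the instance is a NO instance, at most $(1-3\gamma/4)\alpha$ indices are heavy.

The heavy blocks thus have at most $(1-3\gamma/4)q$ rows in total. They all vanish on some subspace of the range of $\Pi$ of dimension $r\ge\gamma q/2$. Let $\Pi'$ be the projector onto this subspace. Only the other blocks contribute to $G\Pi'$, so

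$$\|G\Pi'\|_F^2\le sm\,\frac{\gamma}{8B}\le\frac{\gamma q}8\le\frac r4 .$$

Using (10) once more,

$$\tfrac34r\le r-\|G\Pi'\|_F^2=\langle\Pi',\Pi-G^TG\rangle\le\sqrt r\cdot d\sqrt q .$$

This gives $d\ge\frac34\sqrt{\gamma/2}>\delta_1$, a contradiction. ∎

## Appendix B Proof of Theorem 1

By (5), $I\preceq DD^T\preceq BI$, and the diagonal blocks of $D^TD$ are identities. This proves a), and it also gives $\|M\|\le B$. The $(u,v)$ block of $M$ is zero when $S_u$ and $S_v$ are disjoint. Thus $\alpha$ pairwise disjoint sets give a principal submatrix $I_q$, which proves b).

For c), put $L=\sqrt{128/\gamma}$ and choose a rational $\delta>0$ with

$$(1+L\sqrt B)(1+B)\,\delta\le\delta_1/4. \tag{11}$$

Define

$$\theta=\frac{\delta}{\sqrt q},\qquad k=\Big\lfloor\frac{c_1m}{\log q}\Big\rfloor,\qquad K=\Big\lfloor\frac{c\,mq}{\log q}\Big\rfloor .$$

All constants, including the implicit ones, depend only on $\tau$, $B$ and $\gamma$. We first choose $c_1$ small, then $c$ small, and finally $C$ large. Since $q\ge m\ge C\log q$, we may assume that $m$ and $q$ are large, that $k\ge c_1m/(2\log q)$, and that $K/k\le\gamma q/8$.

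Let $V$ be the Haar tuple coupled with $U$ in Lemma 3. Note that $\|D(U)-D(V)\|_F$ equals the distance between $U$ and $V$.

**Step 1. Sparse vectors.** This step is the usual restricted isometry argument [1]. For a fixed unit vector $g$, the function $V\mapsto\|D(V)g\|$ is 1-Lipschitz, and its second moment is 1 by (3). By (4) and Lemma 2, it is below $0.7$ with probability $e^{-\Omega(m)}$.

The unit vectors with at most $k$ nonzero entries have a $1/(10\sqrt B)$-net of size at most $(30\sqrt B\,n)^k=e^{O(c_1m)}$. For small $c_1$, with probability at least $0.99$, all points of the net satisfy $\|D(V)g\|\ge0.7$. Since $\|D(V)\|\le\sqrt B$, it follows that

$$\|D(V)g\|\ge0.6\,\|g\|\quad\text{whenever }\phi_0(g)\le k. \tag{12}$$

**Step 2. Sparse matrices.** Let $\mathcal N$ be the set of pairs $(J,G)$ such that

- $J\subseteq\{1,\dots,q\}$ and $|J|\ge(1-\gamma/8)q$;
- $G\in(\theta\mathbb Z)^{n\times q}$ has zero columns outside $J$, $\phi_0(G)\le K$, and $\|G\|_F\le4\sqrt q$.

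Each entry of $G$ has at most $8q/\delta+1$ possible values, so

$$|\mathcal N|\le2^q\big(nq(8q/\delta+1)\big)^K\le\exp\big(q+O(c\,mq)\big). \tag{13}$$

For $(J,G)\in\mathcal N$, regard $G^TG$ as an operator on the coordinate subspace $\mathbb R^J$. Let $\Pi$ be the projector onto the span of its eigenvectors with eigenvalue at most $L^2$. At most $16q/L^2=\gamma q/8$ eigenvalues are larger. Therefore

$$\mathrm{rank}\,\Pi\ge(1-\gamma/4)q,\qquad\|G\Pi\|\le L .$$

Neither $\mathcal N$ nor $\Pi$ depends on $V$. Define

$$f_{J,G}(V)=\|\Pi G^TM(V)G\Pi-\Pi\|_F .$$

On tuples of orthogonal matrices, this function is $2L^2\sqrt B$-Lipschitz, because $\|D^TD-D'^TD'\|_F\le2\sqrt B\,\|D-D'\|_F$. Lemma 4, applied to $G\Pi$, and (4) give $\mathbb Ef_{J,G}\ge\frac34\delta_1\sqrt q$. By Lemma 2,

$$\mathbb P\big(f_{J,G}(V)<\tfrac12\delta_1\sqrt q\big)\le e^{-\Omega(mq)} .$$

For small $c$ and large $m$, this outweighs (13). So, with probability at least $0.99$,

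$$f_{J,G}(V)\ge\tfrac12\delta_1\sqrt q\quad\text{for all }(J,G)\in\mathcal N. \tag{14}$$

**Step 3. The rational tuple.** With probability at least $0.9$, both (12) and (14) hold and $U$ is within $1/10$ of $V$. We work on this event and write $M=M(U)$. By (12), $\|D(U)g\|\ge\|g\|/2$ whenever $\phi_0(g)\le k$. Since $M$ is a convex combination of $I$ and $D^TD$,

$$\|M^{1/2}g\|\ge\|g\|/2\quad\text{whenever }\phi_0(g)\le k. \tag{15}$$

Passing from $V$ to $U$ changes each $f_{J,G}$ by at most a constant. As $q$ is large,

$$f_{J,G}(U)>\tfrac14\delta_1\sqrt q\quad\text{for all }(J,G)\in\mathcal N. \tag{16}$$

**Step 4. Arbitrary matrices.** Suppose that $\mathrm{dev}(X)\le\delta$ and that $X$ has at most $K$ entries of modulus at least $\theta$. We derive a contradiction.

Let $Y$ be a polar factor of $M^{1/2}X$, so that $Y^TY=I_q$. Each singular value $\sigma$ of $M^{1/2}X$ satisfies $|\sigma-1|\le|\sigma^2-1|$. Hence $\|M^{1/2}X-Y\|_F\le\delta\sqrt q$.

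Round each entry of $X$ toward zero to a multiple of $\theta$, and call the result $G^0$. Then $\phi_0(G^0)\le K$ and $\|X-G^0\|_F\le\theta\sqrt{nq}\le\delta\sqrt{Bq}$. Consequently,

$$\|M^{1/2}G^0-Y\|_F\le(1+B)\,\delta\sqrt q\le\sqrt q. \tag{17}$$

Let $J$ index the columns of $G^0$ with at most $k$ nonzero entries. At most $K/k\le\gamma q/8$ columns lie outside $J$. Replace them by zero, and call the result $G$. By (15) and (17),

$$\|G\|_F\le2\|M^{1/2}G\|_F\le2\|M^{1/2}G^0\|_F\le4\sqrt q .$$

Thus $(J,G)\in\mathcal N$. The range of its projector $\Pi$ lies in $\mathbb R^J$, so $G\Pi=G^0\Pi$.

Put $Z=M^{1/2}G\Pi$. Then $\|Z\|\le L\sqrt B$, $\|Y\Pi\|\le1$, and $(Y\Pi)^T(Y\Pi)=\Pi$. By (17) and (11),

$$f_{J,G}(U)=\|Z^TZ-(Y\Pi)^T(Y\Pi)\|_F\le(L\sqrt B+1)\,\|Z-Y\Pi\|_F\le\tfrac14\delta_1\sqrt q .$$

This contradicts (16). Every $X$ with $\mathrm{dev}(X)\le\delta$ therefore has at least $K+1>cq^2/(\alpha\log q)$ entries of modulus at least $\theta$. ∎

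## Appendix C Proof of Theorem 3

Let $Y=[y_1,\dots,y_q]$ be any feasible matrix. Order its columns so that $c_j=\|y_j\|_1$ is nonincreasing in $j$.

**Step 1. A lower bound on $\beta_k$.** Consider iteration $k$ and its matrix $P$. Put $l=q-k+1$, and let $Y'$ consist of the columns $y_j$ with $j>l/2$. The columns of $M^{1/2}Y'$ are orthonormal.

By Lemma 5 (i), $M^{1/2}PY'$ differs from $M^{1/2}Y'$ by a matrix of rank at most $k-1$. It therefore acts isometrically on a subspace of dimension at least $q-\lfloor l/2\rfloor-(k-1)\ge l/2$. On the other hand, the triangle inequality gives $\|M^{1/2}Py_j\|\le\beta_kc_j$. Hence

$$\frac l2\le\|M^{1/2}PY'\|_F^2\le\beta_k^2\sum_{j>l/2}c_j^2. \tag{18}$$

In particular $\beta_k>0$, so the algorithm is well defined. By construction, $x_k^TMx_k=1$ and $x_j^TMx_k=0$ for $j<k$.

**Step 2. Summation.** By Lemma 5 (ii),

$$\phi_0(x_k)\le2k-1,\qquad\|x_k\|_1\le\frac{1+2\sqrt{k-1}}{\beta_k}\le\frac{\sqrt{5q}}{\beta_k}.$$

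For $p=0$ this gives $\phi_0(X)\le q^2\le q\,\phi_0(Y)$.

For $0<p\le1$, Hölder's inequality gives

$$\phi_p(x_k)\le(2q)^{1-p}\|x_k\|_1^p\le\sqrt5\,q^{1-p/2}\beta_k^{-p}.$$

Put $u_j=c_j^p$. By (18),

$$\sum_{k=1}^q\beta_k^{-p}\le\Theta(u):=\sum_{l=1}^q\Big(\frac2l\sum_{j>l/2}u_j^{2/p}\Big)^{p/2}.$$

We bound $\Theta$ by an inequality of Stechkin type. Since $2/p\ge1$, the function $\Theta$ is subadditive and positively homogeneous on nonnegative vectors. On the indicator vector of $\{1,\dots,t\}$, its value is at most

$$\sum_{l<2t}(2t/l)^{p/2}\le\sum_{l<2t}(2t/l)^{1/2}\le4t .$$

The nonincreasing vector $u$ is a nonnegative combination of such indicators, so $\Theta(u)\le4\sum_ju_j$. Finally, $u_j=\|y_j\|_1^p\le\phi_p(y_j)$. Altogether,

$$\phi_p(X)\le4\sqrt5\,q^{1-p/2}\phi_p(Y).$$

Since $Y$ was arbitrary and $4\sqrt5<9$, this proves (7).

**Step 3. Finite precision.** Step 2 of Algorithm 2 only compares the rational numbers $(Pe_i)^TM(Pe_i)$. In Step 3 of the algorithm, round the entries of $x_k$ toward zero to $b'$ binary places, and use the rounded vector in later iterations.

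Inequality (18) uses only that $F$ has at most $k-1$ rows, so it remains valid. Rounding toward zero does not increase any $\phi_p$. Thus (7) still holds.

Before rounding, $x_k$ has unit $M$-norm and is exactly $M$-orthogonal to the earlier rounded columns. Rounding moves it by at most $e=2^{-b'}\sqrt{n\|M\|}$ in the $M$-seminorm. If $e\le1$, every entry of $X^TMX-I$ has modulus at most $3e$. A value of $b'$ polynomial in $b$ and the input length therefore gives $\mathrm{dev}(X)\le2^{-b}$.

It remains to bound the lengths of the numbers. The matrix $M$ has a positive definite $q\times q$ principal submatrix. Its inverse square root, padded with zero rows, is a feasible $Y$ whose entries are at most $2^{\mathrm{poly}}$, where poly denotes a polynomial in the input length. By (18), the entries of every $x_k$ obey a bound of the same form. The rounded columns thus have polynomial length, and each of the $q$ applications of Lemma 5 takes polynomial time. ∎
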